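\documentclass[leqno,11pt]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\td}{{\rm d}}
\newcommand{\ttr}{{\rm tr}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assum}{Assumption}[section]

\title{The exact collapse rate of the deep Ritz method with product boundary factors for the spectral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep Ritz method of Gu and Ng for the spectral fractional Laplacian on $(-1,1)^d$ imposes the Dirichlet condition by multiplying a network by $\prod_i(1-x_i^2)$. We determine the cost of this factor in high dimension. For every source lying between two positive constants, two-layer networks of width $e^{o(d)}$ capture exactly a fraction $(5/6)^{d+o(d)}$ of the energy of the solution. The activation may be any nonzero continuous function, and the weights are unrestricted. Hence the Ritz approximation collapses to zero, and one constant neuron already attains the best exponential rate. The proof rests on a new inequality between weighted $L^1$ and $L^2$ norms of sums of ridge functions, which shows that exponentials are extremal up to a quasi-polynomial factor. For $\prod_i(1-x_i^{2n})$ the base $5/6$ becomes $(4n+1)/(4n+2)$, and polynomial width fails as long as $n=o(d/\log^2d)$. For $n=d$ and a constant source, ReLU networks of polynomial width reach any fixed relative accuracy.
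\end{abstract}

\begin{keywords}
Ritz method; Fractional Laplacian; Exact boundary conditions; Ridge functions; Curse of dimensionality
\end{keywords}
\begin{AMS}
65N15; 68T07; 41A17; 41A30; 41A63
\end{AMS}

\section{Introduction}
The spectral fractional Laplacian is a standard model of anomalous diffusion in a bounded region, and neural networks have been proposed for solving the resulting equations when the dimension is large. In this paper, we study how such a method depends on the function used to impose the boundary condition.

Let $I=(-1,1)$, $\Omega=I^d$ and $0<s<1$. We consider
\begin{equation}\label{pde}
(-\Delta)^sU=f\quad\text{in }\Omega,
\end{equation}
where $-\Delta$ is the Dirichlet Laplacian. By the Caffarelli--Silvestre extension \cite{CS,ST}, $U$ is the trace at $y=0$ of a function $u$ on $\mathcal D=\Omega\times(0,\infty)$ that minimizes a weighted Dirichlet energy. Following the deep Ritz approach \cite{EY}, Gu and Ng \cite{GN} minimize this energy over the functions
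\begin{equation}\label{ansatz}
\hat\phi(x,y)=h(x)\left(\hat\phi'(x,y)e^{-\gamma'y}+y^{2s}\hat\phi''(x,y)e^{-\gamma''y}\right),
\end{equation}
where $\hat\phi',\hat\phi''$ are networks, $\gamma',\gamma''>0$, and $h$ vanishes on $\partial\Omega$. On the cube they take $h(x)=\prod_i(1-x_i^2)$. For two-layer networks of width $M$ they obtain an error $O(M^{-1/2})$, under the assumption that $u/(he^{-\gamma y})$ is a Barron function for some $\gamma>0$.

This assumption leaves open what division by $h$ costs. When $d$ is large, almost all of the $L^2$ mass of $h$ sits on an exponentially small part of the cube. A solution that is spread over the cube can be approximated only if the network undoes this concentration. It may use arbitrarily large weights and cancellations between neurons for that purpose. We ask how much of the concentration it can undo.

Multiplicative boundary factors have been used with networks since \cite{LLF}. Sukumar and Srivastava \cite{SS} compare the product factor numerically with another construction in four dimensions, and product factors with thin boundary layers appear in computations such as \cite{RM}. Tepakbong et al.\ \cite{TFZZ} give conditions on the factor that yield convergence rates in a fixed dimension. Yu, Guo and Ming \cite{YGM} use a factor that is not a product, and bound the absolute error by $M^{-1/2}$ times a Barron-type norm and a polynomial in $d$. We know of no earlier result that quantifies the loss caused by the product factor as $d$ grows.

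Lower bounds for two-layer networks have mostly been developed for depth separation. They often assume bounded weights \cite{Dan,SRV}, or use input distributions with heavy tails or very large support \cite{ES,VJOB,Saf}. The closest work is that of Zhu and Ren \cite{ZR}. They construct a mean-zero test function on the cube whose normalized correlation with every sum of $M$ ridge functions is at most $\sqrt{M+1}\,e^{-cd}$. Their estimate concerns one specially designed linear functional. Our question calls for a bound on the $L^1$ norm, that is, on all bounded test functions at once, and for the optimal base of the exponential.

Our answer is that a two-layer network of subexponential width undoes none of the concentration on the exponential scale. For $h=\prod_i(1-x_i^2)$, every sum $N$ of $M$ ridge functions satisfies
\begin{equation}\label{intro}
\|hN\|_1^2\le(Md)^{C\log d}\left(\tfrac56\right)^d\|hN\|_2^2,\qquad d\ge2,
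\end{equation}
where the norms refer to the uniform probability measure. For $N\equiv1$ the ratio of the two squared norms is exactly $(5/6)^d$.

The proof starts from the classical fact that the derivatives of a given order of a ridge function are proportional to one another; see \cite{Pin}. The same fact underlies the partial derivative method \cite{NW}, and it is combined with integration by parts in the rank test of \cite{ZR}. We convert it into a rank bound for translates of a smoothed version of $N^2$. This bound controls point values through a random walk and level sets through repeated averaging. Exponential tilts play a similar role in the theory of Gibbs measures of low complexity \cite{Eld}, which we do not use.

The main results are the following:
\begin{itemize}
\item an $L^1$--$L^2$ inequality for sums of ridge functions under general product weights, with the optimal exponential base (Theorem \ref{Thm_main});
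\item the exact collapse rate of the Ritz method for the factors $\prod_i(1-x_i^{2n})$ (Theorem \ref{Thm_rate} and Corollary \ref{Cor_rate});
\item a polynomial bound on the width for $n=d$ and $f\equiv1$, which locates the transition in $n$ up to a factor $\log^2d$ (Theorem \ref{Thm_thin}).
\end{itemize}

Section 2 introduces the captured fraction of the energy. Section 3 proves the inequality for networks, and Section 4 applies it to the Ritz method. Section 5 treats other factors, the $L^2$ error and the model problem of \cite{GN}. Section 6 discusses the scope of the results.

\section{Energy Functional and Trial Class}
Throughout, $\|\cdot\|_p$ and $(\cdot,\cdot)$ refer to the uniform probability measure on $I$ or $\Omega$. Integrals that are written out refer to Lebesgue measure unless another measure is shown. For a function $g_0$ of one variable we write $g_0^{\otimes d}(x)=\prod_ig_0(x_i)$.

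\subsection{The extended problem}
Put $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. Let $\mathcal H$ be the space of functions in the weighted Sobolev space $H^1_{y^\alpha}(\mathcal D)$ that vanish on $\partial\Omega\times(0,\infty)$. For $w\in\mathcal H$ define
\[
\|w\|_E^2=\int_0^\infty y^\alpha\|\nabla w(\cdot,y)\|_2^2\,\td y,\qquad
\mathcal I[w]=\tfrac12\|w\|_E^2-d_s(f,\ttr w).
\]
We use the following known facts \cite{ST,CDDS,NOS}.

\begin{proposition}\label{Prop_ext}
Let $f\in L^2(\Omega)$. The unique minimizer of $\mathcal I$ in $\mathcal H$ is
\begin{equation}\label{heat}
u(\cdot,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-y^2/(4t)}e^{t\Delta}f\,\td t,
\end{equation}
and $\ttr u=U$. Every $w\in\mathcal H$ satisfies
\[
(u,w)_E=d_s(f,\ttr w),\qquad \|w\|_E^2\ge d_s\|(-\Delta)^{s/2}\ttr w\|_2^2.
\]
\end{proposition}

\subsection{The captured energy}
Let $\sigma\not\equiv0$ be continuous. A two-layer network of width $M$ is a function $\sum_{j=1}^Ma_j\sigma(w_j\cdot z+b_j)$ with arbitrary real parameters. Let $\mathcal N_{M,\sigma,h}$ consist of the elements of $\mathcal H$ of the form \eqref{ansatz} in which $\hat\phi'$ and $\hat\phi''$ are such networks. The trace of any of these elements is $hN$, where $N$ belongs to
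\[
\mathcal R_M=\Big\{\sum_{j=1}^M\sigma_j(w_j\cdot x)\ \Big|\ w_j\in\R^d,\ \sigma_j\in C(\R)\Big\}.
\]
For $f\ne0$ we define the \emph{captured fraction of the energy} by
\begin{equation}\label{rho}
\rho=\sup_{0\ne w\in\mathcal N_{M,\sigma,h}}\frac{(u,w)_E^2}{\|u\|_E^2\|w\|_E^2}
=\sup_{0\ne w\in\mathcal N_{M,\sigma,h}}\frac{d_s(f,\ttr w)^2}{(f,U)\|w\|_E^2}.
\end{equation}
The class is closed under multiplication by scalars, so
\[
\inf_{w\in\mathcal N_{M,\sigma,h}}\mathcal I[w]=\rho\,\mathcal I[u],\qquad
\inf_{w\in\mathcal N_{M,\sigma,h}}\|u-w\|_E^2=(1-\rho)\|u\|_E^2.
\]
Moreover, every trial function with $\mathcal I[w]\le0$ satisfies $\|w\|_E\le2\sqrt\rho\,\|u\|_E$. In this sense the method collapses to zero when $\rho$ is small. Since the first eigenvalue of $-\Delta$ is $d\pi^2/4$, Proposition \ref{Prop_ext} gives
\begin{equation}\label{rho_upper}
\rho\le\frac{(d\pi^2/4)^{-s}}{(f,U)}\ \sup_{N\in\mathcal R_M,\ hN\ne0}\frac{(f,hN)^2}{\|hN\|_2^2}.
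\end{equation}

\subsection{The energy of a bounded source}
Let $\theta_t$ be the solution of the Dirichlet heat equation on $I$ with initial value $1$. Then $0\le\theta_t\le1$ and $e^{t\Delta}1=\theta_t^{\otimes d}$.

\begin{lemma}\label{Lem_heat}
There are absolute constants $c,C>0$ such that
\begin{equation}\label{theta}
1-C\sqrt t\le\|\theta_t\|_1\le e^{-c\sqrt t},\qquad\|\theta_t'\|_2^2\le Ct^{-1/2},\qquad t>0.
\end{equation}
If $1\le f\le B$, then $c_sd^{-2s}\le(f,U)\le C_sB^2d^{-2s}$, where $c_s,C_s>0$ depend only on $s$.
\end{lemma}

\begin{proof}
The eigenfunction expansion gives
\[
\|\theta_t\|_1=\sum_{k\ge1\ {\rm odd}}\frac8{\pi^2k^2}e^{-\pi^2k^2t/4},\qquad
\|\theta_t'\|_2^2=2\sum_{k\ge1\ {\rm odd}}e^{-\pi^2k^2t/2}.
\]
Thus $1-\|\theta_t\|_1$ is comparable to $\sum_k\min(k^{-2},t)$, and hence to $\min(1,\sqrt t)$. Also $\|\theta_t\|_1\le e^{-\pi^2t/4}$. These facts and comparison of the second sum with an integral yield \eqref{theta}. The heat semigroup preserves positivity, so $(f,U)$ lies between $A$ and $B^2A$, where $A=\Gamma(s)^{-1}\int_0^\infty t^{s-1}\|\theta_t\|_1^d\,\td t$. Now substitute $t=\tau/d^2$ and apply \eqref{theta}.
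\end{proof}

\section{A Sharp Inequality for Two-layer Networks}
We work with general product weights $g=g_0^{\otimes d}$ and $h=h_0^{\otimes d}$. In the applications $g$ is an envelope of the source.

\begin{assum}\label{Assum}
For some $\Lambda\ge1$, the functions $g_0,h_0:[-1,1]\to[0,1]$ are $\Lambda$-Lipschitz and $h_0(x)\ge(1-|x|)/\Lambda$.
\end{assum}

Define the one-dimensional constant
\begin{equation}\label{kappa}
\kappa=\kappa(g_0,h_0)=\sup_{t\in\R}\frac{\|g_0h_0e^{tx}\|_1^2}{\|h_0e^{tx}\|_2^2}\le\|g_0\|_2^2\le1.
\end{equation}

\begin{theorem}\label{Thm_main}
There is an absolute constant $C$ with the following property. Under Assumption \ref{Assum}, for all $d,M\ge1$, $0<\eps\le\frac12$ and $N\in\mathcal R_M$,
\begin{equation}\label{main}
\|ghN\|_1^2\le K_\eps\,(\kappa+\eps)^d\,\|hN\|_2^2,\qquad
K_\eps=\Big(\frac{Md\Lambda}{\eps}\Big)^{C\log(\Lambda/\eps)}.
\end{equation}
\end{theorem}

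The base $\kappa$ is optimal, because the single ridge function $e^{t(x_1+\dots+x_d)}$ produces the $d$-th power of the quotient in \eqref{kappa}. For fixed $\eps$ and $\Lambda$, the factor $K_\eps$ is polynomial in $M$ and $d$. The choice $\eps=1/d$ gives $\kappa^d$ times a quasi-polynomial factor.

We fix some notation for the proof. Put $\eta=\eps^2/(64\Lambda)\le1/256$, $\mu=h_0^2/2$ and $\nu=g_0h_0/2$. The functions $\mu$ and $\nu$ are bounded by $\frac12$ and are $\eta^{-1}$-Lipschitz, and
\begin{equation}\label{mu}
\mu(z)\ge\tfrac12\eta^2(1-|z|)^2.
\end{equation}
We normalize $N$ so that $\|hN\|_2^2=\int_\Omega N^2\mu^{\otimes d}=1$. Set
\begin{gather*}
a=1-\eta^{10},\qquad b=1-3\eta,\qquad\delta=\eta^{26},\qquad\beta=e^{-2d/\eta^2},\\
q=\lceil3d/\eta^2\rceil,\qquad m=\lceil2q/\delta\rceil,\qquad R=M^2(2md+1)^2.
\end{gather*}
The exponents have not been optimized. Note that $R+1\le(Md/\eta)^C$.

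Let $\varphi_0$ be the density of a sum of $q+1$ independent variables, one uniform on $[-\frac\delta2,\frac\delta2]$ and the others uniform on $[-\frac\delta{2q},\frac\delta{2q}]$. It is even, continuous, supported in $[-\delta,\delta]$ and bounded by $1/\delta$. Its Fourier transform satisfies $|\widehat\varphi_0(\xi)|\le(m/|\xi|)^q$. For $t\in\R^d$ define
\[
G=N^2*\varphi_0^{\otimes d},\qquad G_t(z)=e^{-t\cdot z}G(z)+\beta e^{|t|_1}.
\]
We smooth $N^2$ rather than $N$, so that rapid oscillations of $N$ are not averaged away.

\subsection{The rank of translates}
The next lemma is the only place where the ridge structure enters, apart from its invariance under fixing coordinates.

\begin{lemma}\label{Lem_rank}
Let $x^0,\dots,x^R,z^0,\dots,z^R\in\R^d$ satisfy $x^i+z^j\in[-a,a]^d$ for all $i,j$. For every $t\in\R^d$ there is an index $i$ such that
\[
G_t(x^i+z^i)\le\sum_{j\ne i}G_t(x^i+z^j).
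\]
\end{lemma}

\begin{proof}
We first approximate the matrix $(G(x^i+z^j))$ by a matrix $A$, and then show that $A$ is singular.

By adding one vector to all $x^i$ and subtracting it from all $z^j$, we may assume that the smallest coordinate box containing the $z^j$ is centered at $0$. Write this box as $\prod_k[-l_k+\delta,l_k-\delta]$, and let $\Pi=\prod_k[-l_k,l_k]$. Then $\delta\le l_k\le1$ and $x^i+\Pi\subset[-a-\delta,a+\delta]^d$. Furthermore,
\[
G(x^i+z^j)=\int_\Pi N^2(x^i+v)\prod_k\varphi_0(v_k-z^j_k)\,\td v.
\]
Let $T_{jk}$ be the partial sum of order $m$ of the Fourier series of $\varphi_0(\cdot-z_k^j)$ on $[-l_k,l_k]$. The coefficient of index $n\ne0$ has modulus $|\widehat\varphi_0(\pi n/l_k)|/(2l_k)\le\frac12(m/(\pi|n|))^q$. The uniform error of $T_{jk}$ is therefore at most $\pi^{-q}m/(q-1)\le6\pi^{-q}/\delta$. In particular $|T_{jk}|\le2/\delta$. Put
\[
A_{ij}=\int_\Pi N^2(x^i+v)\prod_kT_{jk}(v_k)\,\td v.
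\]
By \eqref{mu} we have $\mu\ge\eta^{23}$ on $[-a-\delta,a+\delta]$, so $\int_{x^i+\Pi}N^2\le\eta^{-23d}$. Replacing the factors one at a time gives
\begin{equation}\label{entry}
|A_{ij}-G(x^i+z^j)|\le3d\,\pi^{-q}(2/\delta)^d\eta^{-23d}\le\tfrac12\pi^{-q}\eta^{-50d}\le\tfrac12\beta.
\end{equation}

To bound the rank of $A$, let $\psi_k(v)=\cos^{2m}(\pi v/(2l_k))$ for $|v|\le l_k$, and let $\psi_k=0$ elsewhere. This function has zeros of order $2m$ at $\pm l_k$, so its distributional derivatives of order at most $2m$ are bounded functions. On $[-l_k,l_k]$ it is a trigonometric polynomial of order $m$ whose $2m+1$ coefficients are all nonzero. Applying $P(\partial)$ multiplies the coefficient of index $n$ by $P(\sqrt{-1}\,\pi n/l_k)$. By Lagrange interpolation, every trigonometric polynomial of order $m$ on $[-l_k,l_k]$, extended by zero, equals $P(\partial)\psi_k$ for some $P$ of degree at most $2m$. With $\psi(v)=\prod_k\psi_k(v_k)$ we conclude that
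\[
A_{ij}=\int_{\R^d}N^2(x^i+v)\,(P_j(\partial)\psi)(v)\,\td v,
\]
where $P_j$ has degree at most $2m$ in each variable.

Now $N^2$ is a sum of $M^2$ terms $\Psi(Wx)$, with $W\in\R^{2\times d}$ and $\Psi$ continuous. Suppose that $P$ has degree at most $2m$ in each variable and that $P(W^T\zeta)=0$ for all $\zeta\in\R^2$. Then
\[
\int_{\R^d}\Psi(W(x+v))\,(P(\partial)\psi)(v)\,\td v=0\qquad\text{for all }x.
\]
For smooth $\Psi$ this follows by integration by parts, and for continuous $\Psi$ by locally uniform approximation. Hence the contribution of this term to column $j$ of $A$ is a linear function of the bivariate polynomial $P_j(W^T\zeta)$, whose degree is at most $2md$. Each term thus contributes a matrix of rank at most $(2md+1)^2$, and ${\rm rank}\,A\le R$.

It follows that the $(R+1)\times(R+1)$ matrix $\tilde A_{ij}=e^{-t\cdot(x^i+z^j)}A_{ij}$ is singular. The largest entry of a null vector gives an index $i$ with $|\tilde A_{ii}|\le\sum_{j\ne i}|\tilde A_{ij}|$. Write $\beta'=\beta e^{|t|_1}$. Since $G\ge0$, \eqref{entry} implies
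\[
G_t(x^i+z^i)\le|\tilde A_{ii}|+\tfrac32\beta',\qquad|\tilde A_{ij}|\le G_t(x^i+z^j)-\tfrac12\beta'.
\]
The lemma follows because $R\ge3$.
\end{proof}

\subsection{Pointwise estimation}
For real $t$ and $x$ let
\[
Z(t)=\int_{-1}^1e^{tz}\mu(z)\,\td z,\quad Z_a(t)=\int_{-a}^ae^{tz}\mu(z)\,\td z,\quad
J(x)=\sup_{t\in\R}\,(tx-\log Z(t)).
\]
Let $|x|\le b$. Integrating over $[1-2\eta,1-\eta]$ or its mirror image, we obtain from \eqref{mu}
\[
e^{-tx}Z(t)\ge e^{-tx}Z_a(t)\ge\eta^6e^{\eta|t|}.
\]
Since $Z(0)\le1$, both $e^{-tx}Z(t)$ and $e^{-tx}Z_a(t)$ attain their minima at points with $|t|\le6\eta^{-1}\log(1/\eta)\le\eta^{-2}$. We also obtain
\begin{equation}\label{J}
0\le J(x)\le6\log(1/\eta),\qquad|x|\le b.
\end{equation}
Integrating instead over $[1-2\eta^2,1-\eta^2]$ or its mirror image, and using $Z(t)-Z_a(t)\le\eta^{10}e^{|t|}$, we find
\begin{equation}\label{Za}
Z_a(t)\ge\eta^9e^{|t|},\qquad Z(t)\le(1+\eta)Z_a(t),\qquad|t|\le\eta^{-2}.
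\end{equation}

\begin{lemma}\label{Lem_point}
Let $r=\lceil213\log(1/\eta)\rceil$ and $L=3(R+1)^{2r}e^{2\eta d}$. Then
\[
G_0(x)\le L\exp\Big(\sum_{k=1}^dJ(x_k)\Big),\qquad x\in[-b,b]^d.
\]
\end{lemma}

\begin{proof}
Fix $x$. Let $t_k$ minimize $e^{-tx_k}Z_a(t)$, and put $t=(t_1,\dots,t_d)$. The probability measure
\[
\omega_k(\td z)=Z_a(t_k)^{-1}e^{t_kz}\mu(z)1_{[-a,a]}(z)\,\td z
\]
has mean $x_k$. We construct a short random walk from $x$ whose final law is close to $\omega_1\otimes\dots\otimes\omega_d$.

\emph{One step.} Let $z,D\in\R^d$ satisfy $|z_k|+|D_k|\le a$ for all $k$. Let $\xi^0,\dots,\xi^R$ be independent and uniform on $\{0,1\}^d$, and let $D\xi$ denote the coordinatewise product. Apply Lemma \ref{Lem_rank} to the points $z+D\xi^i$ and $-D\xi^j$. All diagonal values equal $G_t(z)$, so $G_t(z)$ is at most the sum of all off-diagonal values. Taking expectations gives
\begin{equation}\label{step}
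G_t(z)\le(R+1)^2\,\E\,G_t\big(z+D(\xi^0-\xi^1)\big).
\end{equation}

\emph{The walk.} We use the two-point decomposition from Skorokhod's embedding \cite{Dur}, followed by a lazy version of bold play \cite{DS}. Put $c_k=\frac12\int|z-x_k|\,\omega_k(\td z)$. By \eqref{Za} the density of $\omega_k$ is at most $\eta^{-9}/2$, and so $c_k\ge\eta^9/4$. Independently for each $k$, draw a pair $z_k^-<x_k<z_k^+$ from the probability measure
\[
c_k^{-1}(z^+-z^-)\,1_{\{z^-<x_k<z^+\}}\,\omega_k(\td z^-)\,\omega_k(\td z^+).
\]
Start at $X^0=x$. Obtain $X^{j+1}$ from $X^j$ by the step in \eqref{step}, with fresh random bits and with $D_k=\min(X_k^j-z_k^-,\,z_k^+-X_k^j)$.

The coordinates of this walk are independent. Given its pair, $X_k^j$ is a martingale in $[z_k^-,z_k^+]$. At each step it is absorbed at an endpoint with probability at least $\frac14$. Its limit therefore equals $z_k^+$ with probability $(x_k-z_k^-)/(z_k^+-z_k^-)$. Averaging over the pair shows that the limit has law $\omega_k$. Iterating \eqref{step} gives
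\begin{equation}\label{walk}
G_t(x)\le(R+1)^{2r}\,\E\,G_t(X^r).
\end{equation}

\emph{The law after $r$ steps.} We distinguish whether or not coordinate $k$ has been absorbed by time $r$. This gives the inequality of measures
\[
Z_a(t_k)e^{-t_kz}\,\mathbb P(X_k^r\in\td z)\le\mu(z)1_{[-a,a]}(z)\,\td z+\omega_k'(\td z),
\]
where $\omega_k'$ is supported in $[-a,a]$ and has mass at most
\[
\left(\tfrac34\right)^rZ_a(t_k)\,\E\big(e^{-t_kz_k^-}+e^{-t_kz_k^+}\big)
\le\left(\tfrac34\right)^r\frac2{c_k}\le\eta^{61}\cdot8\eta^{-9}\le\eta^{51}.
\]
The convolution of $\mu1_{[-a,a]}+\omega_k'$ with $\varphi_0$ is supported in $[-a-\delta,a+\delta]$. There it is at most $\mu+\delta/\eta+\eta^{51}/\delta\le(1+\eta)\mu$. By independence and the normalization of $N$,
\[
\E\big[e^{-t\cdot X^r}G(X^r)\big]\prod_kZ_a(t_k)\le(1+\eta)^d.
\]
Also $\beta e^{|t|_1}\prod_kZ_a(t_k)\le\beta e^{2|t|_1}\le1$. Hence \eqref{walk} and \eqref{Za} yield
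\[
G(x)\le2(R+1)^{2r}(1+\eta)^d\prod_k\frac{e^{t_kx_k}}{Z_a(t_k)}
\le2(R+1)^{2r}(1+\eta)^{2d}\prod_ke^{J(x_k)}.
\]
Finally, $G_0=G+\beta$, where $\beta\le1$, and $J\ge0$.
\end{proof}

\subsection{Integral estimation}
Lemma \ref{Lem_point} cannot simply be integrated, since it allows a different tilt at each point. We now show that large values of $G_0$ persist at averages of many points. At such averages the pointwise bound can be integrated with almost no loss.

\begin{lemma}\label{Lem_core}
Let $K=(Md/\eta)^{C\log(1/\eta)}$ with a suitable absolute constant $C$. Then
\[
\int_{[-1+4\eta,1-4\eta]^d}|N|\,\nu^{\otimes d}\le K(\sqrt\kappa+5\eta)^d\,\|hN\|_2.
\]
\end{lemma}

\begin{proof}
We keep the normalization $\|hN\|_2=1$. Let $\tilde\nu=(\nu+\eta^{25})1_{[-b,b]}$, which we also regard as a measure. Then $\nu\le\tilde\nu*\varphi_0$ on $[-1+4\eta,1-4\eta]$. Moreover, $|N|*\varphi_0^{\otimes d}\le G_0^{1/2}$ by Jensen's inequality. It therefore suffices to bound $\int G_0^{1/2}\,\td\tilde\nu^{\otimes d}$.

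Put $\lambda=\sqrt\kappa+\eta$. Since $\mu\ge\eta^5$ on $[-b,b]$, the definition \eqref{kappa} and the Cauchy--Schwarz inequality give
\begin{equation}\label{laplace}
\int e^{tz}\,\td\tilde\nu\le\sqrt\kappa\,Z(2t)^{1/2}+\eta^{20}Z(t)\le\lambda Z(2t)^{1/2},\qquad t\in\R.
\end{equation}
In particular, $\tilde\nu$ has mass at most $\lambda$.

Choose a power of two $\ell=2^p$ in $[\eta^{-2},2\eta^{-2})$, and let $\bar z$ denote the average of $\ell$ points. The function $tx-\log Z(t)$ is $2$-Lipschitz in $t$. Thus, for $|x|\le b$, restricting the supremum in $J(x)$ to the grid $\eta\mathbb Z\cap[-\eta^{-2},\eta^{-2}]$ lowers it by at most $2\eta$. This grid has at most $3\eta^{-3}\le e^{\eta\ell}$ points. Bounding the maximum over the grid by a sum and applying \eqref{laplace} at $t/2$, we obtain the Chernoff-type estimate
\begin{equation}\label{chernoff}
\int e^{\ell J(\bar z)/2}\,\td\tilde\nu^{\otimes\ell}\le(e^{2\eta}\lambda)^\ell.
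\end{equation}

Next consider a list of $R+1$ points of $[-b,b]^d$ at which $G_0\ge\vartheta$, with repetitions allowed. Apply Lemma \ref{Lem_rank} with $t=0$, taking both $x^i$ and $z^i$ to be half of the $i$-th point. It gives two entries whose midpoint satisfies $G_0\ge\vartheta/R$. By removing such pairs one after another, we can extract $k$ disjoint pairs from any list of $2k+R$ points with $G_0\ge\vartheta$. We repeat this for the midpoints, using lists of lengths $2^{p-j}(R+1)-R$ for $j=0,\dots,p$. Consequently, every list of $\ell(R+1)$ points in the level set
\[
S_\tau=\{x\in[-b,b]^d\mid G_0(x)\ge\tau^2\}
\]
has $\ell$ entries whose average satisfies $G_0(\bar z)\ge\tau^2R^{-p}$.

For every such list, the sum of $G_0(\bar z)^{\ell/2}$ over all choices of $\ell$ entries is therefore at least $\tau^\ell R^{-p\ell/2}$. Integrate this inequality over all lists in $S_\tau$, with respect to $\tilde\nu^{\otimes d}$ in each entry. Write $V=\tilde\nu^{\otimes d}(S_\tau)$. Lemma \ref{Lem_point} and \eqref{chernoff} give
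\[
V^{\ell(R+1)}\tau^\ell R^{-p\ell/2}\le\binom{\ell(R+1)}{\ell}V^{\ell R}L^{\ell/2}(e^{2\eta}\lambda)^{\ell d}.
\]
The binomial coefficient is at most $(e(R+1))^\ell$. Hence
\[
\tau\,\tilde\nu^{\otimes d}(S_\tau)\le Y:=e(R+1)R^{p/2}L^{1/2}(e^{2\eta}\lambda)^d.
\]
By \eqref{J} and Lemma \ref{Lem_point}, the set $S_\tau$ is empty for $\tau>L^{1/2}\eta^{-3d}$. Integration in $\tau$ now yields
\[
\int G_0^{1/2}\,\td\tilde\nu^{\otimes d}\le\lambda^d+Y\log\big(L^{1/2}\eta^{-3d}\big)\le K(e^{3\eta}\lambda)^d,
\]
because $p,r\le C\log(1/\eta)$ and $R+1\le(Md/\eta)^C$. It remains to note that $e^{3\eta}\lambda\le\sqrt\kappa+5\eta$.
\end{proof}

\emph{Proof of Theorem \ref{Thm_main}.}
Split $\Omega$ according to the set $S$ of indices $k$ with $|x_k|>1-4\eta$. For fixed $x_S$, the function $N(x_S,\cdot)$ is a sum of $M$ ridge functions of the remaining variables. Apply Lemma \ref{Lem_core} in those variables, if there are any. Then apply the Cauchy--Schwarz inequality in $x_S$, using
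\[
\int_{1-4\eta<|z|<1}\frac{\nu^2}{\mu}\,\td z\le4\eta.
\]
Summing over $S$ gives
\[
\|ghN\|_1\le K\sum_S(2\sqrt\eta)^{|S|}(\sqrt\kappa+5\eta)^{d-|S|}\|hN\|_2\le K(\sqrt\kappa+3\sqrt\eta)^d\|hN\|_2.
\]
Since $(\sqrt\kappa+3\sqrt\eta)^2\le\kappa+8\sqrt\eta\le\kappa+\eps$ and $1/\eta\le(\Lambda/\eps)^8$, this proves \eqref{main}.
\endproof

\subsection{The value of the constant}
\begin{lemma}\label{Lem_kappa}
Let Assumption \ref{Assum} hold, with $g_0\not\equiv0$.

{\rm(i)} We have $\kappa(g_0,h_0)<\|g_0\|_2^2$ unless $g_0$ is a multiple of $h_0e^{tx}$ for some $t$.

{\rm(ii)} If $-\log h_0$ is given on $I$ by a power series in $x^2$ with nonnegative coefficients, then $\kappa(1,h_0)=\|h_0\|_1^2/\|h_0\|_2^2$.
\end{lemma}

\begin{proof}
(i) As $|t|\to\infty$, the unit vectors $h_0e^{tx}/\|h_0e^{tx}\|_2$ tend to zero uniformly on compact subsets of $I$, and hence weakly in $L^2(I)$. So the supremum in \eqref{kappa} is attained. The claim follows from the equality case of the Cauchy--Schwarz inequality.

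(ii) Writing a square as a double integral, we have
\[
\Big(\int_Ih_0e^{tx}\,\td x\Big)^2=2\int_I\cosh(2tz)F(z)h_0(z)^2\,\td z,
\]
where
\[
F(z)=\int_{|v|<1-|z|}\frac{h_0(z+v)h_0(z-v)}{h_0(z)^2}\,\td v.
\]
Each polynomial $(z+v)^{2k}+(z-v)^{2k}-2z^{2k}$ is nondecreasing in $|z|$. Thus $F$ is even and nonincreasing in $|z|$, while $\cosh(2tz)$ is nondecreasing in $|z|$. Chebyshev's integral inequality for the weight $h_0^2$ shows that
\[
\frac{\int_I\cosh(2tz)Fh_0^2}{\int_I\cosh(2tz)h_0^2}\le\frac{\int_IFh_0^2}{\int_Ih_0^2}.
\]
So the quotient in \eqref{kappa} is largest at $t=0$.
\end{proof}

Part (ii) applies to $h_0=1-x^{2n}$ for every integer $n\ge1$. In this case we may take $\Lambda=2n$, and
\begin{equation}\label{norms}
\|h_0\|_1=\frac{2n}{2n+1},\qquad\|h_0\|_2^2=\frac{8n^2}{(2n+1)(4n+1)},\qquad\|h_0'\|_2^2=\frac{4n^2}{4n-1}.
\end{equation}
Therefore
\[
\kappa_n:=\kappa(1,1-x^{2n})=\frac{4n+1}{4n+2}.
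\]
Theorem \ref{Thm_main} with $n=1$ and $\eps=1/d$ gives \eqref{intro}.

\section{Ritz Method and Error Bounds}
In this section $h(x)=\prod_i(1-x_i^{2n})$. The factor used in \cite{GN} corresponds to $n=1$.

\subsection{The collapse rate}
\begin{theorem}\label{Thm_rate}
Let $\sigma\not\equiv0$ be continuous, let $0<\eps\le\frac12$, and let $K_\eps$ be as in \eqref{main} with $\Lambda=2n$. For every $f\in L^\infty(\Omega)$,
\begin{equation}\label{energy}
\inf_{w\in\mathcal N_{M,\sigma,h}}\mathcal I[w]\ge-\frac{d_s}2K_\eps(\kappa_n+\eps)^d\|f\|_\infty^2.
\end{equation}
If $1\le f\le B$, then for every $M\ge1$,
\begin{equation}\label{twosided}
c_sB^{-2}(d/n)^s\kappa_n^d\le\rho\le C_sB^2d^sK_\eps(\kappa_n+\eps)^d,
\end{equation}
where $c_s,C_s>0$ depend only on $s$.
\end{theorem}

\begin{proof}
We have $|(f,hN)|\le\|f\|_\infty\|hN\|_1$. Theorem \ref{Thm_main} with $g_0=1$ and \eqref{rho_upper} therefore give
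\[
\rho\,(f,U)\le(d\pi^2/4)^{-s}K_\eps(\kappa_n+\eps)^d\|f\|_\infty^2.
\]
This implies \eqref{energy}, because $\mathcal I[u]=-\frac{d_s}2(f,U)$. Together with Lemma \ref{Lem_heat}, it also gives the upper bound in \eqref{twosided}.

For the lower bound take $w=h(x)e^{-\gamma y}$ with $\gamma=\sqrt{nd}$. This is a trial function, since a neuron with zero input weights represents a constant. By \eqref{norms} we have $\|\nabla h\|_2^2\le\frac52nd\|h\|_2^2$. Hence
\[
\|w\|_E^2=\big(\|\nabla h\|_2^2+\gamma^2\|h\|_2^2\big)\frac{\Gamma(2-2s)}{(2\gamma)^{2-2s}}\le C_s(nd)^s\|h_0\|_2^{2d}.
\]
Also $(f,\ttr w)\ge\|h_0\|_1^d$. Insert these estimates and Lemma \ref{Lem_heat} into \eqref{rho}.
\end{proof}

\begin{corollary}\label{Cor_rate}
Fix $s$ and $B$. The following statements hold uniformly over all sources with $1\le f\le B$ and all continuous activations $\sigma\not\equiv0$, with $C=C(s,B)$.

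{\rm(i)} Let $n=1$. If $\log M=o(d)$, then
\[
\rho=(5/6)^{d+o(d)}.
\]
There is also an absolute constant $c_0>0$ such that $\rho\le C(9/10)^d$ whenever $M\le e^{c_0d}$.

{\rm(ii)} If $d\ge2$ and $1\le n\le d$, then
\[
\Big|\log\rho-d\log\frac{4n+1}{4n+2}\Big|\le C\log d\,\log(Md).
\]
In particular, $\rho\to0$ if $M$ is polynomial in $d$ and $n=o(d/\log^2d)$.
\end{corollary}

\begin{proof}
All claims follow from \eqref{twosided}. For the first, take $d$-th roots, let $d\to\infty$, and then let $\eps\to0$. For the second take $\eps=1/30$, and for (ii) take $\eps=1/d$.
\end{proof}

\subsection{A factor with a thin boundary layer}
We now show that the collapse for $f\equiv1$ is caused by the factor alone. It disappears when the boundary layer of $h_0$ has thickness of order $1/d$. We use Maurey's sampling lemma in the following form; see \cite[Lemma 1]{Bar}.

\begin{proposition}\label{Prop_Maurey}
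Let $v=\int\psi_\omega\,\td\mathfrak m(\omega)$ be a Bochner integral in a Hilbert space, and suppose that $\int\|\psi_\omega\|\,\td|\mathfrak m|\le A$. For every $M$, some linear combination of $M$ of the $\psi_\omega$ lies within distance $AM^{-1/2}$ of $v$.
\end{proposition}

\begin{theorem}\label{Thm_thin}
Let $f\equiv1$, $\sigma(t)=\max(t,0)$ and $h(x)=\prod_i(1-x_i^{2d})$. For every $\eps>0$ there is a constant $C=C(s,\eps)$ such that, for all $d\ge2$ and $M\ge d^C$,
\[
\inf_{w\in\mathcal N_{M,\sigma,h}}\|u-w\|_E\le\eps\|u\|_E.
\]
\end{theorem}

\begin{proof}
We truncate the integral \eqref{heat}, discard interactions between many coordinates, and sample the remainder. Recall from Lemma \ref{Lem_heat} that $\|u\|_E\ge c_sd^{-s}$.

\emph{Truncation in $t$.} For $V\in H_0^1(\Omega)$ put $\|V\|_{(t)}^2=\|V\|_2^2+t\|\nabla V\|_2^2$. Scaling in $y$ gives
\begin{equation}\label{scale}
\|V(x)e^{-y^2/(4t)}\|_E\le C_st^{-s/2}\|V\|_{(t)}.
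\end{equation}
The spectral theorem, the inequality $(1+z)e^{-2z}\le e^{-z}$ and \eqref{theta} give
\[
\|e^{t\Delta}1\|_{(t)}^2\le(e^{t\Delta}1,1)\le e^{-cd\sqrt t}.
\]
Restrict the integral \eqref{heat} to $\mathcal T=[T^{-1}d^{-2},Td^{-2}]$. The resulting error in the energy norm is at most
\[
C_sd^{-s}\int_{(0,\infty)\setminus[1/T,T]}\tau^{s/2-1}e^{-c\sqrt\tau/2}\,\td\tau.
\]
Choose $T=T(s,\eps)$ so that this is at most $\frac\eps3\|u\|_E$. From now on $t\in\mathcal T$, and constants depend only on $s$ and $\eps$.

\emph{Truncation of the interactions.} Let $h_0=1-x^{2d}$, $p_t=\theta_t-h_0$ and $\chi_t=p_t/h_0$. By \eqref{theta} and \eqref{norms},
\[
|p_t|\le1,\qquad\|p_t\|_1\le C/d,\qquad\|p_t'\|_2^2+\|h_0'\|_2^2\le Cd.
\]
For complex $\zeta$ consider the polynomial
\[
V_{t,\zeta}=(h_0+\zeta p_t)^{\otimes d}=h\sum_{S\subset\{1,\dots,d\}}\zeta^{|S|}\prod_{i\in S}\chi_t(x_i),
\]
which equals $e^{t\Delta}1$ at $\zeta=1$. If $|\zeta|=2$, then $\|h_0+\zeta p_t\|_2^2\le1+8\|p_t\|_1\le1+C/d$. It follows that $\|V_{t,\zeta}\|_2^2\le C$ and $\|\nabla V_{t,\zeta}\|_2^2\le Cd^2$, so $\|V_{t,\zeta}\|_{(t)}\le C$. By Cauchy's estimate, the coefficient of $\zeta^j$ has norm at most $C2^{-j}$.

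In view of \eqref{scale}, discarding all terms with $|S|>k$ changes the truncated integral by at most $C2^{-k}d^{-s}$ in the energy norm. Hence there is $k=k(s,\eps)$ such that $\|u-hve^{-y}\|_E\le\frac{2\eps}3\|u\|_E$, where
\[
v(x,y)=\frac1{\Gamma(s)}\sum_{|S|\le k}\int_{\mathcal T}t^{s-1}e^{y-y^2/(4t)}\prod_{i\in S}\chi_t(x_i)\,\td t.
\]

\emph{A Fourier representation.} The eigenfunction expansion gives $\|\theta_t\|_{C^5}\le d^C$. Since $\theta_t(\pm1)=0$, we also have $\|\theta_t/(1-x^2)\|_{C^4}\le d^C$. Moreover, $h_0/(1-x^2)=1+x^2+\dots+x^{2d-2}\ge1$. Thus $\|\chi_t\|_{C^4[-1,1]}\le d^C$.

Extend $\chi_t$ to a function supported in $[-2,2]$ with a comparable $C^4$ norm. Then $\int(1+\xi^2)|\widehat\chi_t(\xi)|\,\td\xi\le d^C$. The Gaussian $e^{y-y^2/(4t)}$ satisfies the same bound, and there are at most $(d+1)^k$ sets $S$. Writing $z=(x,y)$, we obtain a finite measure $\mathfrak m$ such that
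\[
v(z)=\int\cos(\xi\cdot z+\vartheta)\,\td\mathfrak m(\xi,\vartheta)\ \text{ on }\mathcal D,\qquad\int(1+|\xi|^2)\,\td|\mathfrak m|\le d^C.
\]

\emph{Sampling.} We work in the Hilbert norm $\|v\|_*=\|hve^{-y}\|_E$. For $F(r)=\cos(r+\vartheta)$, Taylor's formula reads
\[
F(r)=F(0)+F'(0)\big(\sigma(r)-\sigma(-r)\big)+\sum_\pm\int_0^\infty F''(\pm\tau)\,\sigma(\pm r-\tau)\,\td\tau.
\]
Let $\xi\ne0$ and $\tau\ge0$. On $\mathcal D$, the neuron $\sigma(\pm\xi\cdot z-\tau)$ is bounded by $|\xi|(\sqrt d+y)$, and its gradient is bounded by $|\xi|$. It vanishes for $y\le\tau/|\xi|-\sqrt d$. Since $|h|\le1$ and $|\nabla h|\le2d^{3/2}$, we get
\[
\|\sigma(\pm\xi\cdot z-\tau)\|_*\le d^C|\xi|\exp\Big(-\tfrac12\max\big(\tau/|\xi|-\sqrt d,\,0\big)\Big).
\]
The integral of this bound over $\tau\ge0$ is at most $d^C|\xi|^2$. The constant $1$ is also a neuron, with $\|1\|_*\le d^C$. So $v$ is a Bochner integral of neurons with total norm at most $d^C$.

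Proposition \ref{Prop_Maurey} gives a network $\hat\phi'$ of width $M$ with $\|v-\hat\phi'\|_*\le d^CM^{-1/2}$. This is at most $\frac\eps3\|u\|_E$ once $M$ exceeds a suitable power of $d$. Take $\gamma'=1$ and $\hat\phi''=0$ in \eqref{ansatz}.
\end{proof}

\section{Further Examples}
\subsection{The ground state as a factor}
The first Dirichlet eigenfunction, with $h_0=\cos(\pi x/2)$, may seem a more natural factor than $\prod_i(1-x_i^2)$. Lemma \ref{Lem_kappa}(ii) applies to it and gives $\kappa=8/\pi^2$. The proof of Theorem \ref{Thm_rate}, with $\gamma=\sqrt d$, then shows that $\rho=(8/\pi^2)^{d+o(d)}$ for $1\le f\le B$ and $\log M=o(d)$. Since $8/\pi^2<5/6$, the collapse is faster.

\subsection{General factors and the model problem}
The experiments in \cite{GN} use
\begin{equation}\label{model}
U(x)=\prod_{i=1}^d\sin(\pi x_i),\qquad f=(d\pi^2)^sU,
\end{equation}
and they measure the relative $L^2$ error of the trace. The next result covers this problem and this error. Its $L^2$ bound holds for every trial function, so it does not depend on the loss or on the training procedure.

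\begin{corollary}\label{Cor_model}
Let $h=h_0^{\otimes d}$, where $h_0$ is independent of $d$, satisfies Assumption \ref{Assum} and vanishes at $\pm1$. Suppose that either $1\le f\le B$ with $B$ fixed, or $f$ is given by \eqref{model}. Then there is $c>0$ such that, for all large $d$ and all $M\le e^{cd}$,
\[
\rho\le e^{-cd},\qquad\inf_{w\in\mathcal N_{M,\sigma,h}}\|U-\ttr w\|_2^2\ge(1-e^{-cd})\|U\|_2^2.
\]
\end{corollary}

\begin{proof}
We have $\|U-hN\|_2^2\ge\|U\|_2^2-(U,hN)^2/\|hN\|_2^2$ whenever $hN\ne0$.

Suppose first that $1\le f\le B$, and take $g_0=1$. Since $h_0(\pm1)=0$, Lemma \ref{Lem_kappa}(i) gives $\kappa<1$. By Lemma \ref{Lem_heat} and positivity, both $(f,U)$ and $\|U\|_2\ge(1,U)$ are at least $c_sd^{-2s}$. Also
\[
\|U\|_\infty\le\frac B{\Gamma(s)}\int_0^\infty t^{s-1}\|\theta_t\|_\infty\,\td t\le C_sB.
\]
By Theorem \ref{Thm_main} and \eqref{rho_upper}, both $\rho$ and $(U,hN)^2/(\|U\|_2^2\|hN\|_2^2)$ are at most $C_sB^2d^{4s}K_\eps(\kappa+\eps)^d$.

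For \eqref{model} take $g_0=|\sin(\pi x)|$, enlarging $\Lambda$ if necessary. This function vanishes at $0$ and $h_0$ does not, so Lemma \ref{Lem_kappa}(i) gives $2\kappa<1$. Since $|U|=g$ and $\|U\|_2^2=2^{-d}$, the same two quantities are at most $4^sK_\eps(2\kappa+2\eps)^d$.

In each case fix $\eps$ so that the base is less than one. Then $K_\eps$ is polynomial in $Md$, and the claim follows.
\end{proof}

The corollary is compatible with the estimate of \cite{GN}, whose constant may depend on $d$. It shows that for these problems, any bound $C_dM^{-1/2}$ on the relative error that holds for all $M$ must have $C_d$ exponentially large in $d$.

\section{Conclusion}
We have determined the exponential rate at which a product boundary factor limits the deep Ritz method with two-layer networks. For $\prod_i(1-x_i^2)$ and sources between two positive constants, the captured fraction of the energy is $(5/6)^{d+o(d)}$ at every subexponential width. No profile satisfying Assumption \ref{Assum} and independent of $d$ avoids the collapse. For a constant source, a boundary layer of thickness $1/d$ removes it, and within the family $1-x^{2n}$ this thickness is necessary for polynomial width up to a factor $\log^2d$.

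The lower bounds concern networks with one hidden layer, as does the error analysis in \cite{GN}. They do not cover the deeper networks in the experiments of that paper, and their constants are too large to be informative at $d=10$. The exponent in Theorem \ref{Thm_thin} depends on the accuracy. We also do not know whether the factor $(Md)^{C\log d}$ in \eqref{intro} can be replaced by a polynomial in $M$ and $d$.

\end{document}
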